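# Local Continuity by Pasting

Claude

*Autonomous unpublished manuscript*

### A Short Soundness Proof for Continuity Refinement Types

**Abstract.** Barthe, Crubillé, Dal Lago and Gavazzo introduced a refinement type system for a simply typed λ-calculus with real numbers, arbitrary real primitives and conditionals. They proved that a typable first-order term is sequentially continuous on the domain named in its judgment, and maps that domain into the stated range. We give a shorter proof of this theorem for the whole system, including conditionals of higher type whose branches are compared by contextual equivalence. A refinement type is read as a set of programs with a notion of convergent sequence, subject to two axioms. Every derivable judgment then describes a continuous map, and one pasting lemma treats conditionals at all types. For completeness, we also derive the other two theorems of that paper from one classical lemma: containment, for classes that include projections and constants and are closed under composition, and correctness of forward differentiation, for totally differentiable primitives.

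## 1 Introduction

A program from reals to reals may pass functions around internally, and may branch on discontinuous tests. To prove such a program continuous by induction, one needs an invariant that makes sense for subterms of higher type and survives branching.

Barthe et al. [1] obtain such invariants from *open logical relations*, which are type-indexed predicates or relations on terms with free real variables. They give three applications. The first two take a short induction each. The third, the soundness of a refinement type system for local continuity, needs most of the machinery of their paper, and it is the theorem whose proof we simplify.

The idea is to give each refinement type a notion of convergence of its own. An annotation then names a subspace, and the induction hypothesis is the same at every type: *the term is a continuous map between the subspaces named in its judgment*.

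The theorems below are numbered as in [1].

- Section 4 proves the Containment Theorem for classes of functions that include projections and constants and are closed under composition.
- Section 5 obtains the correctness of forward automatic differentiation, for totally differentiable primitives, from the same lemma. The method of these two short sections is known.
- Section 6 contains the new proof of soundness. It consists of an interpretation of types, a pasting lemma and an induction on derivations. It is independent of Sections 4 and 5.

No proof below relies on a normalization theorem or on a lemma of [1].

## 2 The Setting

Fix a collection $\mathfrak F$ of functions $f:\mathbb R^m\to\mathbb R$, of various arities $m\ge1$. Types and terms are given by

$$\tau::=\mathtt R\mid\tau\times\tau\mid\tau\to\tau,\qquad t::=x\mid\underline r\mid\underline f(t,\dots,t)\mid\lambda x.t\mid t\,t\mid(t,t)\mid t.1\mid t.2,$$

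where $r\in\mathbb R$ and $f\in\mathfrak F$, with the usual simple typing rules. The denotation $[\![-]\!]$ is the standard one in sets: $\mathtt R$ denotes $\mathbb R$, and an arrow type denotes the set of all functions.

A *first-order term* is a term $x_1:\mathtt R,\dots,x_n:\mathtt R\vdash t:\mathtt R$. It denotes a function $[\![t]\!]:\mathbb R^n\to\mathbb R$. A function $g$ is *sequentially continuous on* $X\subseteq\mathbb R^n$ if $g(a_k)\to g(a)$ whenever $a_k\to a$ with $a$ and all $a_k$ in $X$. "For almost all $k$" means for all but finitely many.

## 3 Where the Difficulty Lies

In [1], a term of higher type is judged by applying it to arguments and examining the resulting function of the free real variables. Each term comes with a subset of $\mathbb R^n$ on which it behaves well, and a conditional changes that subset.

This has two costs. First, the subsets must be carried through three layers of predicates: on terms in ground contexts, on substitutions, and on terms in general contexts. Each layer needs a monotonicity property. Second, the argument for conditionals concerns functions on $\mathbb R^n$. The long version of [1] therefore lifts it to higher types by a further induction, involving lists of pending arguments.

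Both costs disappear if environments themselves can converge, including their higher-order components. A branch is then continuous on a subspace of the environments, and joining two branches is a question about maps between spaces, in which types play no part.

## 4 A First Exercise: Containment

**Theorem 1 (Containment).** *Suppose that $\mathfrak F$ includes the projections and the constant functions, and is closed under composition. Then every first-order term in $n\geq1$ variables denotes a member of $\mathfrak F$.*

The statement in [1] does not mention constants. They are necessary, because numerals are first-order terms.

An *algebra* is a set with an element for each numeral and an operation for each primitive. Given algebras $(A_i)_{i\in I}$, write $[\![-]\!]_i$ for the set-theoretic semantics in which $\mathtt R$ denotes $A_i$. For $I$-indexed families $q^1,\dots,q^n$ of values for the variables of $t$, put

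$$t[\vec q\,]=\big([\![t]\!]_i(q^1_i,\dots,q^n_i)\big)_{i\in I}.$$

The following is the classical basic lemma of logical relations [11, 6].

**Lemma 1.** *If $Q$ is a subalgebra of $\prod_iA_i$, $t$ is first-order and $q^1,\dots,q^n\in Q$, then $t[\vec q\,]\in Q$.*

*Proof.* Operations on families are taken pointwise. Define $Q_\tau\subseteq\prod_i[\![\tau]\!]_i$ by

$$Q_{\mathtt R}=Q,\quad Q_{\sigma\times\tau}=\{q: q.1\in Q_\sigma,\ q.2\in Q_\tau\},\quad Q_{\sigma\to\tau}=\{q: q(q')\in Q_\tau\text{ for all }q'\in Q_\sigma\}.$$

We show by induction on $x_1:\tau_1,\dots,x_n:\tau_n\vdash t:\tau$ that $t[\vec q\,]\in Q_\tau$ whenever each $q^j\in Q_{\tau_j}$. Variables are immediate. Numerals and primitives use that $Q$ is a subalgebra. Pairs, projections and applications use the definition of $Q_\tau$. For an abstraction, $(\lambda x.s)[\vec q\,](q')=s[\vec q,q']$, so the hypothesis on $s$ applies. ∎

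*Proof of Theorem 1.* Take $I=\mathbb R^n$ and $A_i=\mathbb R$. The $n$-ary members of $\mathfrak F$ form a subalgebra $Q$ containing the projections $\pi_j$. Hence $[\![t]\!]=t[\pi_1,\dots,\pi_n]\in Q$. ∎

## 5 Forward Differentiation

Suppose that every primitive is differentiable in the total sense, as the chain rule requires. The algebra $\mathbb D$ of dual numbers is $\mathbb R^2$, with $\underline r$ interpreted as $(r,0)$ and $\underline f$ as

$$\big((a_1,v_1),\dots,(a_m,v_m)\big)\longmapsto\Big(f(a),\ \sum_j\partial_jf(a)\,v_j\Big).$$

The transformation $\mathtt D$ of [1] replaces $\mathtt R$ by $\mathtt R\times\mathtt R$, replaces numerals and primitives by code for these formulas, and commutes with the other constructs. Thus, clause by clause, $[\![\mathtt Dt]\!]$ is the denotation of $t$ over $\mathbb D$.

**Theorem 2.** *If the primitives are totally differentiable and $t$ is first-order, then $[\![t]\!]$ is differentiable, and for all $a,v\in\mathbb R^n$,*

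$$[\![\mathtt Dt]\!]\big((a_1,v_1),\dots,(a_n,v_n)\big)=\big([\![t]\!](a),\ \nabla[\![t]\!](a)\cdot v\big).$$

Taking for $v$ a coordinate vector gives the partial derivatives, as in [1].

*Proof.* Take one copy of the algebra $\mathbb R$ for each point of $\mathbb R^n$, and one copy of $\mathbb D$. By the chain rule,

$$Q=\big\{\big(g,\ (g(a),\nabla g(a)\cdot v)\big): g:\mathbb R^n\to\mathbb R\text{ differentiable}\big\}$$

is a subalgebra of their product. Apply Lemma 1 to its elements $q^j=(\pi_j,(a_j,v_j))$. ∎

## 6 On Refinement Types as Spaces

From now on $\mathfrak F$ is arbitrary. As in [1, Section 6], simple types are $\mathtt R$ and $(\tau_1,\dots,\tau_n)\to\tau$, with $n\ge1$ and higher-order arguments listed first. Abstraction and application are $n$-ary. At every type there is a conditional $\mathtt{if}\ t\ \mathtt{then}\ s\ \mathtt{else}\ p$, which denotes $s$ where the real guard $t$ is nonzero and $p$ elsewhere.

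### 6.1 The Type System

Annotations are formulas about real-valued logical variables. Only their truth sets $\mathrm{Dom}(\theta)$ will matter. Refinement types are

$$T::=\{\alpha\in\mathtt R\}\ \mid\ (T_1,\dots,T_n)\xrightarrow{\psi\rightsquigarrow\eta}T,$$

and $\overline T$ is the simple type underlying $T$. Judgments have the form $\Gamma\vdash^{\theta\rightsquigarrow\eta}t:T$.

The real entries of an argument list or a context carry distinct logical variables, and the domain formula ($\psi$ or $\theta$) mentions only these. The image formula $\eta$ mentions only the variable of the target $T$. For a higher-order target, [1] writes no image formula. We write $\eta=\top$, so that each rule need only be stated once.

$$\textsf{var}\ \ \frac{(x:T)\in\Gamma\qquad\models\theta\Rightarrow\eta}{\Gamma\vdash^{\theta\rightsquigarrow\eta}x:T}\qquad\qquad\textsf{Rf}\ \ \frac{\big(\Gamma\vdash^{\theta\rightsquigarrow\eta_i}t_i:\{\alpha_i\in\mathtt R\}\big)_{i\le m}}{\Gamma\vdash^{\theta\rightsquigarrow\eta}\underline f(t_1,\dots,t_m):\{\beta\in\mathtt R\}}$$

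$$\textsf{abs}\ \ \frac{\Gamma,\vec x:\vec T\vdash^{\chi\rightsquigarrow\eta}t:U\qquad\models\theta\wedge\psi\Rightarrow\chi}{\Gamma\vdash^{\theta\rightsquigarrow\top}\lambda\vec x.t:\vec T\xrightarrow{\psi\rightsquigarrow\eta}U}$$

$$\textsf{app}\ \ \frac{\Gamma\vdash^{\theta\rightsquigarrow\top}t:\vec T\xrightarrow{\psi\rightsquigarrow\eta}U\qquad\big(\Gamma\vdash^{\theta\rightsquigarrow\eta_i}s_i:T_i\big)_{i\le n}\qquad\models\bigwedge_i\eta_i\Rightarrow\psi}{\Gamma\vdash^{\theta\rightsquigarrow\eta}t(\vec s\,):U}$$

Rule Rf requires $f$ to be sequentially continuous on $\mathrm{Dom}(\eta_1)\times\dots\times\mathrm{Dom}(\eta_m)$ and to map this set into $\mathrm{Dom}(\eta)$. We allow $m=0$, which covers numerals. The rule for conditionals is

$$\textsf{If}\ \ \frac{\begin{array}{c}\Gamma\vdash^{\theta_t\rightsquigarrow(\beta=0\vee\beta=1)}t:\{\beta\in\mathtt R\}\qquad\big(\Gamma\vdash^{\theta_{t,b}\rightsquigarrow(\beta=b)}t:\{\beta\in\mathtt R\}\big)_{b=0,1}\\[2pt]\Gamma\vdash^{\theta_s\rightsquigarrow\eta}s:T\qquad\qquad\Gamma\vdash^{\theta_p\rightsquigarrow\eta}p:T\end{array}}{\Gamma\vdash^{\theta\rightsquigarrow\eta}\mathtt{if}\ t\ \mathtt{then}\ s\ \mathtt{else}\ p:T}$$

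with two side conditions:

1. $\models\theta\Rightarrow\big((\theta_s\vee\theta_p)\wedge(\theta_{t,1}\vee\theta_p)\wedge(\theta_{t,0}\vee\theta_s)\wedge(\theta_t\vee(\theta_s\wedge\theta_p))\big)$.
2. If the real variables of $\Gamma$ are replaced by numerals satisfying $\theta\wedge\neg\theta_t$, then $s$ and $p$ become contextually equivalent terms in the remaining variables.

Contextual equivalence is that of the simply typed calculus: $s\equiv p$ means that $[\![C[s]]\!]=[\![C[p]]\!]$ for every well-typed closing context $C$ of type $\mathtt R$.

**Theorem 3 (Soundness).** *Suppose that*

$$x_1:\{\alpha_1\in\mathtt R\},\dots,x_n:\{\alpha_n\in\mathtt R\}\vdash^{\theta\rightsquigarrow\eta}t:\{\beta\in\mathtt R\}.$$

*Then $[\![t]\!]$ maps $\mathrm{Dom}(\theta)$ into $\mathrm{Dom}(\eta)$ and is sequentially continuous on $\mathrm{Dom}(\theta)$.*

### 6.2 Spaces and Pasting

**Definition 1.** A *space* is a set with a relation $a_k\to a$ between its sequences and its points, such that:

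- **(Constants)** the constant sequence at $a$ converges to $a$;
- **(Mixing)** if $a_k\to a$, $b_k\to a$, and $c_k\in\{a_k,b_k\}$ for almost all $k$, then $c_k\to a$.

A map $h$ between spaces is *continuous* if $a_k\to a$ implies $h(a_k)\to h(a)$.

The real line is a space. So is any subset of a space, with the inherited convergence, and any finite product of spaces, with componentwise convergence. Projections are continuous, and so are restrictions, tuples and composites of continuous maps.

**Lemma 2 (Pasting).** *Let $E$ and $B$ be spaces and $G\subseteq E$. Let $g:E\to\mathbb R$ restrict to a continuous map $G\to\{0,1\}$, and put*

$$E_b=\{e\in E: e\notin G\text{ or }g(e)=b\}\qquad(b=0,1).$$

*If $h:E\to B$ has continuous restrictions to $E_0$ and $E_1$, then $h$ is continuous.*

*Proof.* Let $e_k\to e$. For $X\subseteq E$, let $e_k^X$ be $e_k$ if both $e_k$ and $e$ lie in $X$, and $e$ otherwise. The two axioms give $e_k^X\to e$. This sequence either lies in $X$ together with $e$, or is constant. Therefore

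$$g(e_k^G)\to g(e),\qquad h(e_k^{E_0})\to h(e),\qquad h(e_k^{E_1})\to h(e).$$

By the first limit, for almost all $k$, if $e_k$ and $e$ both lie in $G$ then $g(e_k)=g(e)$. The sets $E_0,E_1$ cover $E$, and points outside $G$ lie in both. So for almost all $k$ the points $e_k$ and $e$ lie in a common $E_b$, and then $h(e_k)=h(e_k^{E_b})$. Mixing gives $h(e_k)\to h(e)$. ∎

### 6.3 Interpreting Types

Side condition 2 compares branches only on definable arguments, so we take programs as the points of our spaces.

The relation $\equiv$ is a congruence, because contexts compose. It relates terms with equal denotations, because the semantics is compositional. It is therefore preserved by substitution of equivalent closed terms, since $t[\vec u/\vec x]$ has the same denotation as $(\lambda x_1.\cdots\lambda x_n.t)\,u_1\cdots u_n$.

Let $P_\tau$ be the set of closed terms of type $\tau$ modulo $\equiv$. Each class in $P_{\mathtt R}$ contains exactly one numeral, so we identify $P_{\mathtt R}$ with $\mathbb R$. Application induces an operation $u\cdot a$ on classes. A term $x_1:\tau_1,\dots,x_n:\tau_n\vdash t:\tau$ induces, by substitution, a map $\langle t\rangle:\prod_iP_{\tau_i}\to P_\tau$. We have

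$$\begin{aligned}
\langle x_i\rangle(e)&=e_i,\\
\langle\underline f(t_1,\dots,t_m)\rangle(e)&=f(\langle t_1\rangle(e),\dots,\langle t_m\rangle(e)),\\
\langle\lambda\vec x.t\rangle(e)\cdot a&=\langle t\rangle(e,a),\\
\langle t(s_1,\dots,s_n)\rangle(e)&=\langle t\rangle(e)\cdot(\langle s_1\rangle(e),\dots,\langle s_n\rangle(e)),\\
\langle\mathtt{if}\ t\ \mathtt{then}\ s\ \mathtt{else}\ p\rangle(e)&=\begin{cases}\langle s\rangle(e)&\text{if }\langle t\rangle(e)\ne0,\\ \langle p\rangle(e)&\text{otherwise,}\end{cases}
\end{aligned}$$

because in each equation the two sides have representatives with the same denotation. For the same reason, $\langle t\rangle=[\![t]\!]$ when $t$ is first-order.

**Definition 2.** We assign to each refinement type $T$ a space $S_T\subseteq P_{\overline T}$. For a list of types or a context, $S_{\vec T}$ or $S_\Gamma$ is the product space. We write $S|\theta$ for the subspace of points of $S$ whose real components satisfy $\theta$.

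- If $T=\{\alpha\in\mathtt R\}$, then $S_T$ is the real line.
- If $T=\vec T\xrightarrow{\psi\rightsquigarrow\eta}U$, put $A=S_{\vec T}|\psi$ and $B=S_U|\eta$. The points of $S_T$ are those $u\in P_{\overline T}$ for which $a\mapsto u\cdot a$ is a continuous map from $A$ to $B$. We declare $u_k\to u$ if $u_k\cdot a_k\to u\cdot a$ in $B$ whenever $a_k\to a$ in $A$.

The second clause does define a space. The Constants axiom at $u$ is exactly the continuity of $u$. The Mixing axiom is inherited from $B$, since $w_k\in\{u_k,v_k\}$ implies $w_k\cdot a_k\in\{u_k\cdot a_k,\ v_k\cdot a_k\}$.

### 6.4 Typable Terms Are Continuous

**Lemma 3 (Fundamental Lemma).** *If $\Gamma\vdash^{\theta\rightsquigarrow\eta}t:T$, then $\langle t\rangle$ restricts to a continuous map $S_\Gamma|\theta\to S_T|\eta$.*

*Proof.* We argue by induction on the derivation, using the letters of the rules in Section 6.1. Put $E=S_\Gamma|\theta$.

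**var.** The map is a projection. Its values satisfy $\eta$ because $\models\theta\Rightarrow\eta$.

**Rf.** By induction, the tuple of the maps $\langle t_i\rangle$ sends $E$ continuously into $\prod_i\mathrm{Dom}(\eta_i)$. The function $f$ sends that set continuously into $\mathrm{Dom}(\eta)$.

**abs.** Put $A=S_{\vec T}|\psi$ and $B=S_U|\eta$. Since $\models\theta\wedge\psi\Rightarrow\chi$, the induction hypothesis makes $\langle t\rangle:E\times A\to B$ continuous. So for $e_k\to e$ in $E$ and $a_k\to a$ in $A$,

$$\langle\lambda\vec x.t\rangle(e_k)\cdot a_k=\langle t\rangle(e_k,a_k)\ \longrightarrow\ \langle t\rangle(e,a)=\langle\lambda\vec x.t\rangle(e)\cdot a\quad\text{in }B.$$

With $e_k$ constantly $e$, this shows that $\langle\lambda\vec x.t\rangle(e)$ is a point of the function space. With $e_k$ general, it shows that $\langle\lambda\vec x.t\rangle$ is continuous.

**app.** Take $A$ and $B$ as above. By induction and $\models\bigwedge_i\eta_i\Rightarrow\psi$, the tuple of the maps $\langle s_i\rangle$ sends $E$ continuously into $A$. Also $\langle t\rangle$ sends $E$ continuously into the function space. By Definition 2, application is a continuous map from the product of that space and $A$ to $B$. Composing these maps gives the claim.

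**If.** Put $G=E|\theta_t$, $g=\langle t\rangle$ and $B=S_T|\eta$, and let $h$ be the map induced by the conditional. By induction, $g$ maps $G$ continuously into $\{0,1\}$. Each $e\in E$ falls under one of three cases.

- Suppose $e\in G$ and $g(e)=1$. Then $h(e)=\langle s\rangle(e)$. The point $e$ does not satisfy $\theta_{t,0}$, since the induction hypothesis would then give $g(e)=0$. By condition 1, it satisfies $\theta_s$.
- Suppose $e\in G$ and $g(e)=0$. Symmetrically, $h(e)=\langle p\rangle(e)$ and $e$ satisfies $\theta_p$.
- Suppose $e\notin G$. By condition 1, $e$ satisfies both $\theta_s$ and $\theta_p$. Apply condition 2 to the real components of $e$, and then substitute its other components. This gives $\langle s\rangle(e)=\langle p\rangle(e)$, so both equal $h(e)$.

In the notation of Lemma 2, we have shown that $h=\langle s\rangle$ on $E_1\subseteq S_\Gamma|\theta_s$, and $h=\langle p\rangle$ on $E_0\subseteq S_\Gamma|\theta_p$. By induction, $h$ maps each of $E_0$ and $E_1$ continuously into $B$. These sets cover $E$, and Lemma 2 shows that $h:E\to B$ is continuous. ∎

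*Proof of Theorem 3.* Apply Lemma 3. Here $S_\Gamma|\theta=\mathrm{Dom}(\theta)$ and $S_T|\eta=\mathrm{Dom}(\eta)$, both with ordinary convergence, and $\langle t\rangle=[\![t]\!]$. ∎

## 7 Related Work

The three theorems and the type system are due to Barthe et al. [1], whose treatment of conditionals builds on the first-order analysis of Chaudhuri, Gulwani and Lublinerman [2]. Theirs is the only earlier proof of Theorem 3 known to us. Dal Lago, Gavazzo and Ghyselen [3] later developed a higher-order logic of open objects, with a local variant for properties that hold on part of a domain.

Definition 2 is still a logical relation in the broad sense. It differs from the predicates of [1] in depending on the type alone, with no ground context or subset of $\mathbb R^n$ as a parameter. Lemma 2 takes the place of their lemma on first-order conditionals, and the standard quotient by contextual equivalence takes the place of their lemma on invariance under denotational equality. Their monotonicity lemma, their lifting of conditionals through types, and their transport of domains along substitutions are no longer needed.

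The topological ingredients are classical. Definition 1 is a weak form of the sequential limit spaces of Fréchet and Kuratowski, and the convergence in Definition 2 is known as continuous convergence. Limit spaces were used to model higher types by Scarpellini [12] and Hyland [5]; see also Menni and Simpson [9]. Lemma 2 is a sequential version of the familiar pasting principle for two sets whose differences are separated [7, Chapter 3]. Pasting along closed covers in convergence spaces is studied in [10]. Our contribution is to put this structure on programs modulo contextual equivalence, and to observe that rule If is then an instance of pasting at every type.

Lemma 1 goes back to Plotkin [11], and relations of varying arity appear in Jung and Tiuryn [6]. As [1] points out, containment also follows from a result of Lafont [8]. Huot, Staton and Vákár [4] prove forward differentiation correct by a semantic logical relation on curves, and Section 5 is a variant of their argument. Their interpretation of types as diffeological spaces is also close in spirit to Section 6.

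## 8 Conclusion and Future Work

Once refinement types are read as spaces, soundness for local continuity reduces to composition, currying and pasting. The proof also shows that rule If asks for more than it needs. The conjunct $\theta_s\vee\theta_p$ is never used, and the premises for $\theta_{t,0}$ and $\theta_{t,1}$ serve only to determine the value of the guard.

We have not treated recursion, nor refinement types for differentiability. The latter would need a different pasting lemma, since branches that agree in value need not agree in their derivatives.
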